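# Sharp Rates for the Maximin-Projection Margin under Fixed and Sequential Recruitment

Claude

*Autonomous unpublished manuscript*

**Summary.** Maximin-projection learning combines the treatment regimes of $G$ groups of patients into one. With Gaussian covariates and a given marginal effect, the worst-group value and the intercept of this regime depend on one number: the distance $G_0$ from the origin to the convex hull of the groupwise effect vectors. We find the minimax rate for estimating this margin, up to constants, jointly in the number of groups, the number $s$ of covariates, the group size $m$ and the size of the margin. We assume known propensity scores, standardized sub-Gaussian covariates, sub-Gaussian responses and bounded effects. When $s\le\min(G,\sqrt m)$, the margin is as hard to estimate in the worst case as all the effect vectors, and the plug-in estimator has the optimal rate. A convex procedure without tuning parameters is optimal in all regimes. We also find the sharp separation rates for testing $G_0=0$ under fixed and sequential recruitment. With $N$ patients recruited sequentially, the squared rate is $\min\{1,(G+\sqrt{sG})/N\}$. This can save a factor of order $G$ in patients over every fixed allocation, which is the largest saving possible.

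**Keywords:** Convex aggregation; Heterogeneity; Maximin-projection learning; Minimax lower bound; Sequential design.

## 1. Introduction

A treatment that suits a patient at one centre may not suit a similar patient at another. Before a single individualized regime is adopted across centres, two questions arise. Does any regime improve on the best uniform treatment in every centre? If so, by how much?

Shi et al. (2018) proposed maximin-projection learning for groups with linear contrasts $\beta_g^Tx+c_0$. Their regime has the direction that attains
$$G_0=\max_{\|\beta\|_2\le1}\ \min_{1\le g\le G}\beta^T\beta_g$$
and the intercept $c_0/G_0$. We call $G_0$ the margin. With Gaussian covariates it answers both questions. Shi et al. estimate it by substituting groupwise estimators. They prove root-$m$ asymptotic normality of the fitted regime when $s$ and $G$ are fixed, $G_0>0$ and a nondegeneracy condition holds. This leaves open how many patients are needed to verify $G_0>0$, and whether substitution can be improved when $s$ and $G$ are large.

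Several lines of work bear on the problem. For one group, $G_0=\|\beta_1\|_2$. A signal of squared length $\sqrt s/m$ can then be detected, although the vector can only be estimated with squared error $s/m$ (Ingster et al., 2010; Kong and Valiant, 2018). Kong et al. (2020) obtained a similar saving for the optimal value of a contextual bandit, by estimating the Gram matrix of the effects. For several groups, $G_0$ is the length of the maximin effect of Meinshausen and Bühlmann (2015), and Guo (2024) constructed confidence intervals for linear functionals of that effect. Juditsky and Nemirovski (2002) and Blanchard et al. (2018) showed that testing a known convex constraint can be as hard as estimation, up to logarithmic factors. We are not aware of matching bounds for the margin, where the convex set is itself unknown.

In this paper, we show that the squared separation rate with $m$ patients per group is, up to constants and truncation at one,
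$$\frac{\log(eG)}m+\frac{\sqrt{s\log(eG)}}m+\min\Big(\frac sm,\psi\Big).$$
Here $\psi$ is the optimal rate of convex aggregation of $G$ functions (Tsybakov, 2003). We give the corresponding estimation rate for each size of the margin. The upper bounds hold under Conditions (A1)–(A3) below. The lower bounds hold already in a randomized trial with Gaussian covariates and errors, and for every allocation of $mG$ patients that is fixed in advance.

We then let the investigator choose the group of each new patient. Such sampling is known to help in minimizing a worst-group loss (Haghtalab et al., 2022; Soma et al., 2022). The guarantees there for convex losses grow with the squared length of a stochastic gradient, which is of order $s$ in our problem. We prove that the number of patients needed to detect a small margin $\rho$ has exact order $(G+\sqrt{sG})/\rho^2$.

Section 2 gives the model and a toy example. The lower bounds are stated in Section 3, and procedures that attain them in Section 4. Section 5 discusses limitations. Proofs are in Sections A–D.

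## 2. Preliminaries and a toy example

### 2.1. Preliminaries

A patient in group $g$ has covariates $X_g\in\mathbb R^s$, treatment $A_g\in\{0,1\}$ and response
$$Y_g=h_g(X_g)+A_g(\beta_g^TX_g+c_0)+\varepsilon_g,\qquad \mathrm E(\varepsilon_g\mid X_g,A_g)=0. \tag{1}$$
The baseline functions $h_g$ are unspecified. Patients are independent, and identically distributed within groups. Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. We fix $K\ge3$ and impose the following conditions.

(A1.) $\mathrm EX_g=0$, $\mathrm{cov}(X_g)=I_s$, and $\|u^TX_g\|_{\psi_2}\le K$ for all unit vectors $u$.

(A2.) The propensity scores $\pi_g(x)=\Pr(A_g=1\mid X_g=x)$ are known and lie in $[1/K,1-1/K]$.

(A3.) $\|\beta_g\|\le1$ and $\|Y_g\|_{\psi_2}\le K$.

Unless stated otherwise, constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend at most on $K$. Define
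$$W_g=\frac{\{A_g-\pi_g(X_g)\}Y_g}{\pi_g(X_g)\{1-\pi_g(X_g)\}},\qquad V_g=W_gX_g .$$
Then $\mathrm EW_g=c_0$ and $\mathrm EV_g=\beta_g$. For a unit vector $u$, the variable $u^TV_g$ is a product of two sub-Gaussian variables and has sub-exponential norm at most $K^3$.

Our lower bounds use the *Gaussian submodel*
$$Y_g=(A_g-\tfrac12)(\beta_g^TX_g+c_0+\sigma_gZ_g),\qquad \|\beta_g\|\le1,\quad 1\le\sigma_g^2\le2. \tag{2}$$
Here $X_g\sim N(0,I_s)$, $A_g\sim\mathrm{Bernoulli}(1/2)$ and $Z_g\sim N(0,1)$ are independent, and $c_0\in[-1,1]$ is any known value. This submodel satisfies (1) and (A1)–(A3). It is equivalent to observing the linear regression $W_g=\beta_g^TX_g+c_0+\sigma_gZ_g$.

Let $B=(\beta_1,\dots,\beta_G)$ and let $\mathcal W$ be the probability simplex in $\mathbb R^G$. By the minimax theorem,
$$G_0=\min_{w\in\mathcal W}\|Bw\|. \tag{3}$$
Let $w^*$ be a minimizer. When $G_0>0$, the maximin direction is $\beta^M=Bw^*/G_0$, and $\beta_g^T\beta^M\ge G_0$ for every $g$.

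To interpret the margin, let the covariates be standard normal. Compared with treating nobody, a regime $d$ gains $\mathrm E\{(\beta_g^TX+c_0)d(X)\}$ in group $g$. Averaging with weights $w^*$ shows that its smallest gain is at most $\mathrm E(G_0Z+c_0)_+$, where $Z\sim N(0,1)$. The regime $I(x^T\beta^M>-c_0/G_0)$ attains this bound when $G_0>0$. The best uniform treatment gains $\max(c_0,0)$. Hence some regime improves on it in every group if and only if $G_0>0$.

We say that a test *separates at* $\rho>0$ if it rejects with probability at most $1/4$ whenever $G_0=0$, and at least $3/4$ whenever $G_0\ge\rho$.

### 2.2. A toy example

Two configurations show why many groups differ from one. First let $G=s+1$, let $\beta_1,\dots,\beta_s$ be the coordinate vectors, and let $\beta_G=\theta$. By (3), $G_0=0$ exactly when every coordinate of $\theta$ is nonpositive. Even if the first $s$ vectors are known, we must test whether $\theta$ lies in an orthant. In the Gaussian sequence model with variance $1/m$, Blanchard et al. (2018, Theorem 3.6) show that this requires a squared distance of order at least $s/(m\log^3s)$ from the orthant.

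Next take a unit vector $u$ and a short vector $a\perp u$. Let
$$\beta_1=u/2+a,\qquad \beta_2=\dots=\beta_G=-u/2 .$$
The margin is about $\|a\|/2$. It drops to zero if any one of the last $G-1$ vectors is replaced by $-u/2-a$. To rule this out, we must search for a partner of the first group without knowing $a$.

The second configuration gives the term $\sqrt{s\log(eG)}/m$. The first suggests the term $\min(s/m,\psi)$, for which we will replace the orthant by a different cone.

## 3. Lower bounds

### 3.1. Statements and statistical interpretation

Put $L=\log(eG)$ and
$$\psi=\begin{cases}G/m,&G\le\sqrt m,\\[2pt] \sqrt{\log(eG/\sqrt m)/m},&G>\sqrt m.\end{cases}$$
Note that $\min(G,\sqrt m)\le m\psi\le G$ and $\psi\le\sqrt{L/m}$. Define
$$\Delta=\min\Big\{1,\ \frac{L+\sqrt{sL}}m+\min\Big(\frac sm,\psi\Big)\Big\},\qquad
r(\gamma)=\min\Big(1,\sqrt{\frac Lm}\Big)+\frac{\Delta}{\gamma+\sqrt\Delta}.$$
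The function $r$ is decreasing, and $\sqrt\Delta\le r(0)\le2\sqrt\Delta$.

THEOREM 1 (FIXED RECRUITMENT). *There is an absolute constant $c>0$ with the following property. Let $s,G\ge1$ and $m\ge2$. Let the group sizes be fixed in advance, with sum at most $mG$. In the Gaussian submodel:*

*(a) for each $\gamma\in[0,1/2]$, every estimator $\hat G$ satisfies*
$$\sup_{G_0\ge\gamma}\mathrm E|\hat G-G_0|\ge c\,r(\gamma);$$

*(b) no test separates at $\rho$ if $\rho^2\le c\Delta$.*

REMARK 3.1. By (3), the plug-in estimator of Shi et al. (2018) has error at most $\max_g\|\hat\beta_g-\beta_g\|$. If $\hat\beta_g$ is the mean of $m$ copies of $V_g$ and $L\le m$, the expectation of this maximum is $\lesssim\sqrt{(s+L)/m}$; see (10). Theorem 1 with $\gamma=0$ shows that this rate cannot be improved when $s\le m\psi$, and in particular when $s\le\min(G,\sqrt m)$. The saving from $s$ to $\sqrt s$ that is available for one group is then lost entirely.

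A *sequential test* chooses the group of each new patient from the data collected so far, possibly at random.

THEOREM 2 (SEQUENTIAL RECRUITMENT). *There is an absolute constant $c>0$ such that, for all $s,G,N\ge1$, no sequential test with at most $N$ patients separates at $\rho$ in the Gaussian submodel if*
$$\rho^2\le c\min\Big(1,\frac{G+\sqrt{sG}}N\Big).$$

### 3.2. Geometrical construction

The next lemma is the main step towards Theorem 1. It fixes all effect vectors but one. Whether the convex hull contains the origin then depends on a bit that is encoded in the last vector and hidden by noise.

LEMMA 1. *Let $J\ge1$ and $M\ge2$ be integers, and let $\sigma>0$ satisfy $\sigma J\sqrt{\log M}\le1/128$. There are a dimension $d$ with $d+1\le600J\log M$, fewer than $36JM$ fixed vectors of length $1/2$ in $\mathbb R^d$, and priors $\Pi_0,\Pi_1$ for a further vector $\theta$ with $\|\theta\|\le1/2$, such that:*

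*(i) under $\Pi_0$, the convex hull of $\theta$ and the fixed vectors contains the origin;*

*(ii) under $\Pi_1$, its squared distance from the origin is at least $c\sigma^2J\log M$, for an absolute $c>0$;*

*(iii) the laws of $\theta+\sigma Z$, with independent $Z\sim N(0,I_d)$, under the two priors differ by at most $0.01$ in total variation.*

REMARK 3.2. The orthant bound quoted in Section 2.2 matches a logarithmic number of moments in each coordinate, which costs logarithmic factors. We instead spread the bit over a tree by polynomial secret sharing (Shamir, 1979; Franklin and Yung, 1992). The fields grow so quickly that the losses at all levels have a bounded sum.

Other ingredients also have precedents. Recursion is used to reduce leakage in cryptography (see Ananth et al., 2018). The leaves use soft covering by a random code (Wyner, 1975). The fixed vectors follow the polyhedral description of dynamic programs (Martin et al., 1990).

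## 4. Estimation procedure

Suppose that each group has $m\ge2$ patients. Let $\hat\beta_g^{(1)}$ and $\hat\beta_g^{(2)}$ be the means of $V_g$ over two disjoint sets of $\lfloor m/2\rfloor$ patients. Form the matrix
$$\hat\Gamma_{gh}=\tfrac12\big(\hat\beta_g^{(1)T}\hat\beta_h^{(2)}+\hat\beta_g^{(2)T}\hat\beta_h^{(1)}\big).$$
With $\|\cdot\|_{\max}$ denoting the largest absolute entry, set
$$\tilde\Gamma\in\arg\min_{\Gamma\succeq0}\|\Gamma-\hat\Gamma\|_{\max},\qquad
\tilde G=\min\Big\{1,\ \min_{w\in\mathcal W}(w^T\tilde\Gamma w)^{1/2}\Big\}.$$
This requires one semidefinite program and one convex quadratic program. The projection step is due to Datta and Zou (2017), and Kong et al. (2020) applied it to a Gram matrix of effects.

### 4.1. Statistical properties

THEOREM 3 (OPTIMAL ESTIMATION). *Assume (A1)–(A3), with $m\ge2$ patients in each group. For all $s,G\ge1$,*
$$\mathrm E|\tilde G-G_0|\le C\,r(G_0).$$
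*Hence the minimax risk over $\{G_0\ge\gamma\}$ has order $r(\gamma)$, uniformly in $\gamma\in[0,1/2]$. The test that rejects when $\tilde G>\rho/2$ separates at $\rho$ if $\rho^2\ge C'\Delta$.*

The entries of $\hat\Gamma$ can have errors of order $m^{-1/2}$. Comparing it entrywise with $B^TB$ would therefore give only the rate $m^{-1/4}$ near $G_0=0$. We compare it with the Gram matrix of slightly displaced vectors $\beta_g+a_g$. Write $\xi_g=(\hat\beta_g^{(1)}+\hat\beta_g^{(2)})/2-\beta_g$.

LEMMA 2. *Assume the conditions of Theorem 3 and $\Delta<1$. There are a random variable $\zeta\ge0$ with $\mathrm E\zeta^2\lesssim\Delta$ and random vectors $a_g$ such that, for all $g$ and $h$,*
$$\|a_g\|\le\zeta,\qquad|\beta_h^T(\xi_g-a_g)|\le\zeta^2.$$

Theorems 1 and 3 also settle the rate for the intercept of the regime.

COROLLARY 1. *Fix $\gamma\in(0,1/2]$. Under the conditions of Theorem 3, the minimax expected absolute error for $c_0/G_0$ over $\{G_0\ge\gamma\}$ has order*
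$$\min\big\{1,\sqrt{L/m}+\sqrt{sL}/m\big\},$$
*with constants depending only on $K$ and $\gamma$. In particular, as $m\to\infty$, the root-$m$ rate is attainable uniformly if and only if $G=O(1)$ and $s=O(m)$.*

### 4.2. Testing with sequential recruitment

If $G_0=0$, some mixture of the groups has mean effect zero. We should then be able to keep the running sum of the vectors $V$ short by choosing groups well, as in approachability (Blackwell, 1956). If $G_0>0$, the sum drifts along $\beta^M$ whatever we choose. We select groups by the implicitly normalized forecaster of Audibert and Bubeck (2009), with clipped scores.

Let $N\ge4G$, and take constants $C_1,C_2\ge1$. Put
$$D=C_1\sqrt{(s+G)N},\qquad H=D\sqrt{GN},\qquad\alpha=\sqrt{G/N},\qquad\eta=\frac1{2D\sqrt N}.$$
Start from $S_0=0\in\mathbb R^s$ and $R_0=0\in\mathbb R^G$. Step $t$ is as follows.

1. Set $w_{tg}=\{\eta(\nu_t+R_{t-1,g})\}^{-2}$, where $\nu_t>-\min_gR_{t-1,g}$ makes these weights sum to one. Set $p_{tg}=(1-\alpha)w_{tg}+\alpha/G$.
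2. Draw $g_t$ from $p_t$, recruit a patient from that group, and let $V^{(t)}$ be this patient's vector. Set $y_t=S_{t-1}^TV^{(t)}$ and $S_t=S_{t-1}+V^{(t)}$.
3. Let $\bar y_t$ be $y_t$ clipped to $[-D/\sqrt\alpha,D/\sqrt\alpha]$. Set $\hat y_{tg}=\bar y_tI(g_t=g)/p_{tg}$ and $R_t=R_{t-1}+\hat y_t$.

Stop at the first time $\tau$ with $\|S_\tau\|>D$ or $\tau=N$. Reject if $\|S_\tau\|>D$ or if $T=\sum_{t\le\tau}y_t$ exceeds $C_2H$.

THEOREM 4 (OPTIMAL SEQUENTIAL TEST). *Assume (A1)–(A3). There are constants $C_1,C_2$ and $C\ge4$, depending only on $K$, such that this test separates at every $\rho\le1$ with*
$$\rho^2\ge C\,\frac{G+\sqrt{sG}}N.$$

Table 1 compares the two designs when $s=G$.

Table 1: Order of the squared separation rate for $s=G$ and $N=mG$ patients.

| Number of groups | Best fixed allocation | Sequential recruitment |
|---|---|---|
| $G\le\sqrt m$ | $G/m$ | $1/m$ |
| $\sqrt m<G\le m$ | $\sqrt{\log(eG/\sqrt m)/m}$ | $1/m$ |
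| $G>m$ | $\min(1,\sqrt{GL}/m)$ | $1/m$ |

REMARK 4.1. In the first row, order $m$ sequentially recruited patients do as well as $mG$ patients allocated in advance. No larger saving is possible, since a fixed design with $N$ patients in each group can reproduce any sequential design with $N$ patients in total.

## 5. Discussion

We have determined how far the plug-in margin of maximin-projection learning can be improved. With fixed recruitment and $s\le m\psi$, its worst-case rate is already optimal. For larger $s$ the estimator of Section 4 attains the optimal rate, and any further gain in the same model requires a change of design.

The results have three limitations. First, the upper bounds use known propensity scores and covariates that are standardized in the population. Estimating these quantities may cost more, although the lower bounds continue to apply. Second, the sequential results concern testing, and we have not determined the sequential estimation rate at a positive margin. Third, the constant in Lemma 1 is extremely small, so Theorem 1 describes rates and is not suitable for numerical sample size calculations.

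## A. Proof of Lemma 1

Set
$$q=32,\qquad c_1=q^{-26}/4,\qquad\lambda^2=\tfrac12c_1\sigma^2\log M,\qquad\ell=\lceil64\log(2qM)\rceil.$$
The hypothesis gives $\lambda J\le1/128$.

**Step 1: a code.** We construct unit vectors $\phi(x,k)\in\mathbb R^\ell$, for $x\in\mathbb F_q$ and $1\le k\le M$, such that
$$\phi(x,k)^T\phi(x',k')\le\tfrac14\quad(x\ne x'),\qquad \int\min_xf_x\ge1-q^{-12}. \tag{4}$$
Here $f_x$ is the density of $M^{-1}\sum_kN\{-\lambda\phi(x,k),\sigma^2I_\ell\}$.

Draw the vectors independently and uniformly from $\{\pm\ell^{-1/2}\}^\ell$. By Hoeffding's inequality, the first property fails with probability at most $\frac12(qM)^2e^{-\ell/32}\le1/8$.

Let $\bar f=\mathrm Ef_x$, which does not depend on $x$. Since $\cosh\ge1$, the density $\bar f$ is at least $e^{-\lambda^2/(2\sigma^2)}$ times that of $N(0,\sigma^2I_\ell)$. Each of the $M$ independent components $f$ of $f_x$ therefore satisfies
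$$\int f^2/\bar f\le e^{3\lambda^2/(2\sigma^2)}\le M^{c_1}.$$
By Bernoulli's inequality,
$$\mathrm E\int\frac{(f_x-\bar f)^2}{\bar f}\le\frac{M^{c_1}-1}M\le c_1 .$$
Cauchy–Schwarz gives $\mathrm E\sum_x\int|f_x-\bar f|\le q\sqrt{c_1}=q^{-12}/2$. As $\min_xf_x\ge\bar f-\sum_x|f_x-\bar f|$, the second property in (4) fails with probability at most $1/2$. Fix a code with both properties.

**Step 2: the priors.** For $i\ge0$, put $q_i=q^{2^i}$ and $p_i=q_i/q$. Thus $p_0=1$, $p_i=p_{i-1}q_{i-1}$ and $\sum_i1/q_i\le1/31$. Identify $\mathbb F_{q_i}$ with $\mathbb F_{q_{i-1}}^2$ by any bijection.

We use trees whose leaves have level $0$. A node of level $i\ge1$ has $q_{i-1}^4$ children of level $i-1$. Each child $v'$ is assigned a point $t_{v'}\in\mathbb F_{q_{i-1}}$, and each point is used equally often among the children. There are $p_i^4$ leaves below a node of level $i$.

Let $n$ be the largest integer with $p_n^4\le J$, and take $\lfloor J/p_n^4\rfloor$ trees with roots of level $n$. There are fewer than $q_n^4$ trees. The total number $J'$ of leaves lies in $[J/2,J]$, and level $i$ has $J'/p_i^4$ nodes.

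Under $\Pi_\omega$, $\omega\in\{0,1\}$, give each root the label $\omega\in\mathbb F_{q_n}$. A node $v$ of level $i\ge1$ with label $x_v=(x',x'')$ draws the polynomial
$$F_v(t)=x't^3+x''t^2+b't+b'',$$
where $b',b''$ are independent and uniform on $\mathbb F_{q_{i-1}}$. Its child $v'$ receives the label $F_v(t_{v'})$. Each leaf $v$ draws $k_v$ uniformly from $\{1,\dots,M\}$. All draws are independent.

The ambient space has one block $\mathbb R^{\ell+1}$ for each leaf. It also has one coordinate vector $e_{v,x}$ for each node $v$ and each element $x$ of the field at its level. Let $\phi_v(x,k)$ be the vector $(\phi(x,k),1)$ placed in the block of the leaf $v$. Define
$$\theta=-\lambda\sum_{\text{leaves }v}\phi_v(x_v,k_v).$$
Then $\|\theta\|=\lambda\sqrt{2J'}\le1/2$. The dimension is
$$d=J'(\ell+1)+J'q\sum_{i\le n}p_i^{-3}\le J(\ell+35),$$
so $d+1\le600J\log M$.

**Step 3: proof of (iii).** The coordinates of $\theta$ other than the code coordinates are deterministic and can be ignored. We claim that the laws of the observations below a node of level $i$, as its label varies, all dominate one measure of mass $1-q_i^{-12}$. For $i=0$ this is (4).

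Assume the claim at level $i-1$. The observations below each child can then be generated as follows. With probability $1-q_{i-1}^{-12}$, use a law that does not depend on the child's label. Otherwise call the child exposed, and use a law that may depend on its label. Exposures are independent of each other and of the labels.

The values of $b't+b''$ at two distinct points are independent and uniform. Hence the joint law of the labels of any two children does not depend on $x_v$. The event that at most two children are exposed thus contributes the same measure for every $x_v$. Its complement has probability at most
$$\big(q_{i-1}^4\,q_{i-1}^{-12}\big)^3=q_i^{-12},$$
which proves the claim. Summing over the trees bounds the total variation in (iii) by $q_n^4q_n^{-12}<0.01$.

**Step 4: the fixed vectors and proof of (i).** The fixed vectors are $z/(2\|z\|)$, where $z$ ranges over three families.

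- For each leaf $v$ and pair $(x,k)$, take $z=\phi_v(x,k)-e_{v,x}$.
- For each node $v$ of level $i\ge1$ and each polynomial $F$ of degree at most three over $\mathbb F_{q_{i-1}}$, let $x(F)$ be its pair of cubic and quadratic coefficients. Take
$$z=p_{i-1}^3\sum_{v'\text{ child of }v}e_{v',F(t_{v'})}-p_i^3e_{v,x(F)} .$$
- For each root $v$, take $z=p_n^3e_{v,0}$.

Their number is at most $J'qM+J'\sum_{i\ge1}p_{i-1}^{-4}+J'<36JM$.

Under $\Pi_0$, add the vectors $z$ that correspond to the realized pairs $(x_v,k_v)$, the realized polynomials $F_v$ and the roots. All terms $e_{v,x_v}$ cancel, and the sum is $-\theta/\lambda$. A nontrivial nonnegative combination of $\theta$ and the fixed vectors therefore vanishes. This proves (i).

**Step 5: proof of (ii).** Fix a realization under $\Pi_1$. We exhibit a separating vector $b$. Put $\kappa_0=3/4$, $\mu_0=1/2+1/q$ and
$$\kappa_i=\kappa_{i-1}-3/q_{i-1},\qquad\mu_i=\mu_{i-1}+1/q_{i-1}.$$
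These numbers lie in $[0,1]$, and $\kappa_i-\mu_i\ge\frac14-\frac1{32}-\frac4{31}>1/q$.

On the block of the leaf $v$, let $b$ equal $(-\phi(x_v,k_v),1/2)$. For a node $v$ of level $i$, let
$$b^Te_{v,x}=p_i\{\kappa_iI(x\ne x_v)-\mu_i\}.$$
Then $b^T\theta=\lambda J'/2$, and
$$\|b\|^2\le\tfrac54J'+\sum_i\frac{J'}{p_i^4}q_ip_i^2=J'\Big(\tfrac54+q\sum_i\frac1{p_i}\Big)\le36J'.$$

We check the three families in turn. For a leaf vector, (4) gives $b^T\phi_v(x,k)\ge-\frac12+\frac34I(x\ne x_v)$. Hence $b^Tz\ge1/q$, while $\|z\|=\sqrt3$.

For a polynomial vector, let $\delta$ be the fraction of points at which $F$ and $F_v$ differ. Then
$$b^Tz=p_i^4\big[\kappa_{i-1}\delta-\kappa_iI\{x(F)\ne x_v\}+\mu_i-\mu_{i-1}\big].$$
If $x(F)\ne x_v$, then $F-F_v$ has at most three zeros. In that case $\delta\ge1-3/q_{i-1}$, so $\kappa_{i-1}\delta\ge\kappa_i$. In either case, $b^Tz\ge p_i^4/q_{i-1}\ge p_i^3$. Also $\|z\|^2=q_{i-1}^4p_{i-1}^6+p_i^6\le2p_i^6$.

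For a root vector, the label is $1$. Hence $b^Tz/\|z\|=p_n(\kappa_n-\mu_n)\ge1/q$.

Every fixed vector thus has inner product at least $1/128\ge\lambda J'/2$ with $b$. The convex hull is at distance at least $\lambda J'/(2\|b\|)\ge\lambda\sqrt{J'}/12$ from the origin. Its squared distance is at least $\lambda^2J/288$, which proves (ii). ∎

## B. Proofs of Theorems 1 and 2

We write TV and KL for total variation and Kullback–Leibler divergence. The next lemma is a form of the standard truncated second moment argument.

LEMMA 3. *Under $P$, let $D_1,\dots,D_k$ be conditionally independent given $D_0$. Obtain $P_j$ by changing only the conditional law of $D_j$ given $D_0$. There is an absolute $c_*>0$ such that $\max_j\mathrm{KL}(P_j\|P)\le c_*\log(ek)$ implies $\mathrm{TV}(P,k^{-1}\sum_jP_j)\le0.1$.*

*Proof.* Under $P$, the ratios $\Lambda_j=dP_j/dP$ are conditionally independent given $D_0$, with conditional mean one. The truncated ratios $\Lambda_jI(\Lambda_j\le\sqrt k)$ have second moments at most $\sqrt k$. Also $\mathrm E_{P_j}(\log\Lambda_j)_+\le\mathrm{KL}(P_j\|P)+1$. Centring the truncated ratios conditionally on $D_0$, we obtain
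$$\mathrm E_P\Big|\frac1k\sum_j\Lambda_j-1\Big|\le k^{-1/4}+2\max_jP_j(\Lambda_j>\sqrt k)\le k^{-1/4}+\frac{4\{c_*\log(ek)+1\}}{\log k}.$$
If $c_*\le0.01$, this is at most $0.2$ for all $k$ beyond an absolute $k_0$. For $k\le k_0$, decrease $c_*$ and use Pinsker's inequality and convexity. ∎

### B.1. Two ways to hide one group

Fix $\gamma\in[0,1/2]$, and let $u_0,u_1$ denote the first two coordinate vectors.

*A shifted group.* Let $0<\delta\le1/2$, and let all error variances be one. Under $P$, every effect is $(\gamma+\delta)u_0$, so $G_0=\gamma+\delta$. Under $P_j$, the effect of group $j$ becomes $\gamma u_0$, so $G_0=\gamma$. With $n_j$ patients from that group,
$$\mathrm{KL}(P_j\|P)=n_j\delta^2/2. \tag{5}$$

*A hidden partner.* Let $s\ge1000$, $G\ge2$, $s'=s-2$ and $0<\nu\le1/4$. Draw $a\sim N\{0,(\nu/s')I_{s'}\}$ in the last $s'$ coordinates. Under $P$, take
$$\beta_1=\gamma u_0+u_1/2+a,\quad\sigma_1^2=1;\qquad\beta_g=\gamma u_0-u_1/2,\quad\sigma_g^2=1+\nu\quad(g\ge2).$$
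Under $P_j$, $j\ge2$, change group $j$ to $\beta_j=\gamma u_0-u_1/2-a$ and $\sigma_j^2=1$. In both laws $a$ is integrated out.

Suppose that groups $1$ and $j$ have $n_1$ and $n_j$ patients, with design matrices $\mathbf X_1,\mathbf X_j$ in the last $s'$ coordinates. Condition on the covariates and subtract the known terms from the responses $W$. Under both laws, the result is a centred Gaussian vector with covariance at least the identity. For two such covariances $\Sigma,\Sigma'$, the sum of the two divergences is
$$\tfrac12\mathrm{tr}\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}\le\tfrac12\|\Sigma'-\Sigma\|_F^2 .$$
Here the nonzero blocks of the difference are $-(\nu/s')\mathbf X_1\mathbf X_j^T$, its transpose, and $(\nu/s')(\mathbf X_j\mathbf X_j^T-s'I)$. Taking expectations over the designs gives
$$\mathrm{KL}(P_j\|P)\le\frac{\nu^2}{2s'}\{2n_1n_j+n_j(n_j+1)\}\le\frac{\nu^2n_j(n_1+n_j)}{s'}. \tag{6}$$

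By Chebyshev's inequality, $\nu/2\le\|a\|^2\le2\nu$ with probability at least $0.99$. Conditioning on this event changes each law by at most $0.01$ in total variation and puts all parameters in the submodel (2). On this event, $G_0=\gamma$ under $P_j$. Under $P$, the distance from the origin to the line through $\beta_1$ and $\beta_2$ gives
$$G_0^2-\gamma^2\ge\frac{\|a\|^2}{4(1+\|a\|^2)}\ge\frac\nu{12}. \tag{7}$$

When $G=1$, we instead compare the effect $\gamma u_0$ and variance $1+\nu$ with the effect $\gamma u_0-a$ and variance one. The same calculation bounds the divergence for $n$ patients by $\nu^2n^2/s'$. After conditioning, the values of $G_0^2-\gamma^2$ are zero and at least $\nu/2$.

### B.2. Proof of Theorem 1

Call $\kappa$ *admissible* if there are two priors on the submodel, one supported on $G_0=\gamma$ and the other on $G_0^2\ge\gamma^2+\kappa$, whose data laws are within $1/4$ in total variation. Call a group *small* if it has at most $2m$ patients. More than $G/2$ groups are small.

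First use a shifted group, with $j$ uniform over the small groups and $\delta=c\min(1,\sqrt{L/m})$. For small $c$, equation (5) and Lemma 3 show that $(\gamma+\delta)^2-\gamma^2$ is admissible. Hence so is $\delta^2\asymp\min(1,L/m)$.

Next suppose that $s\ge1000$, and put $\nu=c\min(1,\sqrt{sL}/m)$. If $G\ge2$, relabel so that group 1 is small, and choose its partner uniformly among the other small groups. There are at least $G/3$ of them. Apply (6), (7) and Lemma 3, with $D_0$ consisting of the data from all groups that are not candidates. For small $c$, this shows that $\nu/12$ is admissible. If $G=1$, the same follows from the one-group comparison and Pinsker's inequality. If $s<1000$, then $\sqrt{sL}\lesssim L$ and the shifted group already suffices.

It remains to treat $k=\min(s,m\psi)$. We may assume $L\le m$ and $k\ge600L$, since otherwise $\min(1,k/m)\lesssim\delta^2$. We choose integers $J\ge1$ and $M\ge2$ with
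$$36JM\le G,\qquad600J\log M\le s,\qquad J^2\log M\le m,\qquad J\log M\gtrsim k. \tag{8}$$

- If $G\le108\sqrt m$, take $M=2$ and $J=\lfloor\min(G/108,s/600)\rfloor$. Since $600\le k\le\min(s,G)$, we have $J\ge1$ and (8) holds.
- If $G>108\sqrt m$, take $M=\lfloor G/(36\sqrt m)\rfloor\ge3$ and $J=\lfloor\min\{\sqrt{m/\log M},\,s/(600\log M)\}\rfloor$. Since $1\le\log M\le L$, we have $1\le J\le\sqrt m$. Since also $\log M\asymp\log(eG/\sqrt m)$, (8) holds.

Apply Lemma 1 with $\sigma=1/(2600\sqrt m)$, in $d$ coordinates orthogonal to $u_0$. Assign $\theta$ to a small group. Assign the fixed vectors to the other groups, repeating them as needed. Add $\gamma u_0$ to every effect, and set all error variances to one. Then $G_0=\gamma$ under $\Pi_0$, while $G_0^2-\gamma^2\gtrsim k/m$ under $\Pi_1$.

Only the group carrying $\theta$ is informative. Let $\mathbf X$ be its design matrix in these $d\le600m$ coordinates. An $n\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt d$ (Vershynin, 2018, Theorem 7.3.1), which is at most $26\sqrt m$ here. Thus $\sigma\|\mathbf X\|_{\mathrm{op}}\le1$ with probability at least $0.99$.

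For such a design, adding independent $N(0,I-\sigma^2\mathbf X\mathbf X^T)$ noise to $\mathbf X(\theta+\sigma Z)$ produces the law $N(\mathbf X\theta,I)$. This is the law of the responses after known terms are subtracted. By Lemma 1(iii), the two data laws are within $0.02$ in total variation. A constant multiple of $k/m$ is therefore admissible.

The best of the three constructions gives an admissible $\kappa\gtrsim\Delta$. A test with both errors at most $1/4$ requires total variation at least $1/2$, so (b) follows on taking $\gamma=0$.

For (a), compare an estimator with the midpoint of $\gamma$ and $\sqrt{\gamma^2+\kappa}$. For every admissible $\kappa$, this bounds its maximum risk below by $\frac3{16}(\sqrt{\gamma^2+\kappa}-\gamma)$. The shifted group gives a bound of order $\min(1,\sqrt{L/m})$. The choice $\kappa=c\Delta$ gives one of order $\Delta/(\gamma+\sqrt\Delta)$. Together they prove (a). ∎

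### B.3. Proof of Theorem 2

Suppose that a sequential test separates at $\rho\le1/7$. We show that $N\rho^2\gtrsim G+\sqrt{sG}$. Use the constructions of Section B.1 with $\gamma=0$, $\delta=\rho$ and $\nu=12\rho^2$. The number $k$ of candidates for the hidden group is $G$ in the first construction and $G-1$ in the second.

Draw a list of $N$ patients from every group in advance, and let the test read each list in order. Let $N_j$ be the number that it reads from list $j$. Some candidate has $\mathrm E_PN_j\le N/k$. Put $n=\min(N,\lfloor10N/k\rfloor)$, so that $P(N_j>n)\le0.1$.

The event $\{\text{reject},\,N_j\le n\}$ depends on list $j$ only through its first $n$ entries. Allowing for the conditioning on $a$, it has probability at least $0.64$ under $P$ and at most $0.26$ under $P_j$. By Pinsker's inequality, $\mathrm{KL}(P_j\|P)\ge1/4$ in the experiment with $n$ patients from group $j$ and $N$ from every other group.

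Equation (5) now gives $N\rho^2\gtrsim G$. If $s\ge1000$ and $G\ge2$, equation (6) gives
$$\frac14\le\frac{20\nu^2N^2}{(G-1)s'},$$
so $N\rho^2\gtrsim\sqrt{sG}$. If $s\ge1000$ and $G=1$, the one-group comparison with $n=N$ gives the same conclusion. If $s<1000$, then $\sqrt{sG}\lesssim G$. ∎

## C. Proofs of Lemma 2, Theorem 3 and Corollary 1

Theorem 3 is immediate when $\Delta=1$, because then $r(G_0)\ge1/2$. Assume $\Delta<1$, so that $L\le m$. Put $\xi_g^{(j)}=\hat\beta_g^{(j)}-\beta_g$.

Let $\xi$ be any of the vectors $\xi_g^{(1)},\xi_g^{(2)},\xi_g$, and let $u$ be a fixed unit vector. Bernstein's inequality for sub-exponential variables (Vershynin, 2018, Theorem 2.8.1) gives
$$\Pr\{|u^T\xi|>C(\sqrt{t/m}+t/m)\}\le2e^{-t},\qquad t>0.$$
Consider at most $e^Q$ such pairs $(u,\xi)$, where $1\le Q\lesssim m$. A union bound and integration yield
$$\mathrm E\max(u^T\xi)^2\lesssim Q/m. \tag{9}$$
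For a fixed orthogonal projection $P$ of rank $d$, it follows that
$$\mathrm E\max_\xi\|P\xi\|^2\lesssim(d+L)/m. \tag{10}$$
For $d\le m$, this is (9) applied to a $1/2$-net of the unit sphere in the range of $P$, with at most $5^d$ points. For $d>m$, split the range into $\lceil d/m\rceil$ orthogonal subspaces of dimension at most $m$ and add the bounds. The same argument applies to means over all $m$ patients.

*Proof of Lemma 2.* Let $\mathcal T$ be the convex hull of $\pm\beta_1,\dots,\pm\beta_G$. It suffices to find $\zeta$ with $\mathrm E\zeta^2\lesssim\Delta$ and
$$v^T\xi_g\le\zeta\|v\|+\zeta^2\qquad\text{for all }v\in\mathcal T\text{ and all }g. \tag{11}$$
Indeed, the minimax theorem then gives
$$\min_{\|a\|\le\zeta}\max_{v\in\mathcal T}v^T(\xi_g-a)=\max_{v\in\mathcal T}(v^T\xi_g-\zeta\|v\|)\le\zeta^2,$$
and we take $a_g$ to be a minimizer.

Suppose that $s/m\le\psi$ or $G\le\sqrt m$. Let $P$ project onto the column space of $B$, and put $\zeta=\max_g\|P\xi_g\|$. Then (11) holds, and (10) gives $\mathrm E\zeta^2\lesssim\{\min(s,G)+L\}/m\lesssim\Delta$.

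In the remaining case $\psi\le\Delta<1$, and we use Maurey's sampling argument, as in Tsybakov (2003). Let $k=\lceil1/\psi\rceil$, so that $k\le\min(G,2/\psi)$. Let $\mathcal T_k$ be the set of averages of $k$ vectors chosen with repetition from $\pm\beta_1,\dots,\pm\beta_G$. With $\Lambda=\log(eG/\sqrt m)=m\psi^2\ge1$,
$$\log|\mathcal T_k|\le k\log\frac{3eG}k\le\frac2\psi\Big(\log3+\Lambda+\frac12\log\Lambda\Big)\lesssim m\psi .$$
Let $\zeta'$ be the maximum of $|v^T\xi_g|/\|v\|$ over $g$ and nonzero $v\in\mathcal T_k$, or zero if there is no such $v$. By (9), $\mathrm E\zeta'^2\lesssim\psi+L/m$.

Write any $v\in\mathcal T$ as a convex combination of the vectors $\pm\beta_h$, and sample $k$ of them independently according to its weights. Their average $v'\in\mathcal T_k$ has mean $v$, and $\mathrm E\|v'-v\|^2\le1/k\le\psi$. Averaging over this sampling alone,
$$v^T\xi_g\le\zeta'\,\mathrm E\|v'\|\le\zeta'(\|v\|+\sqrt\psi).$$
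Thus (11) holds with $\zeta=\zeta'+\sqrt\psi$. ∎

*Proof of Theorem 3.* Let $\chi=\max_{g,h}|\xi_g^{(1)T}\xi_h^{(2)}|$. Condition on the first halves of the samples and apply (9). Then apply (10). This gives
$$\mathrm E\chi\lesssim\sqrt{\frac Lm}\sqrt{\frac{s+L}m}\le\Delta .$$

Let $B'$ have columns $\beta_g+a_g$, and let $G'=\min_{w\in\mathcal W}\|B'w\|$. We have
$$|\hat\Gamma_{gh}-\beta_g^T\beta_h-\beta_g^T\xi_h-\beta_h^T\xi_g|\le\chi .$$
Lemma 2 therefore gives $\|\hat\Gamma-B'^TB'\|_{\max}\le\epsilon$, where $\epsilon=3\zeta^2+\chi$ and $\mathrm E\epsilon\lesssim\Delta$. Since $B'^TB'$ is positive semidefinite, $\|\tilde\Gamma-B'^TB'\|_{\max}\le2\epsilon$.

Truncation at one only reduces the error, so we may omit it. Then
$$|\tilde G^2-G'^2|\le2\epsilon,\qquad|G'-G_0|\le\zeta, \tag{12}$$
and hence $\mathrm E|\tilde G-G_0|\lesssim\sqrt\Delta$.

Now suppose that $G_0>0$. Put $v^*=Bw^*=G_0\beta^M$ and $\omega=\max_g|\xi_g^T\beta^M|$. By (9), $\mathrm E\omega\lesssim\sqrt{L/m}$. By Lemma 2, $|a_g^Tv^*|\le G_0\omega+\zeta^2$. For every $w\in\mathcal W$ we have $v^{*T}Bw\ge G_0^2$, so
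$$\|B'w\|^2\ge2v^{*T}B'w-G_0^2\ge G_0^2-2G_0\omega-2\zeta^2 .$$
On the other hand, $\|B'w^*\|^2\le G_0^2+2G_0\omega+3\zeta^2$. Combining these bounds with (12) gives $|\tilde G^2-G_0^2|\le2G_0\omega+3\epsilon$. Dividing by $\tilde G+G_0\ge G_0$, we conclude that
$$\mathrm E|\tilde G-G_0|\lesssim\min\Big(\sqrt\Delta,\ \sqrt{\frac Lm}+\frac\Delta{G_0}\Big)\lesssim r(G_0).$$
The minimax statement follows from Theorem 1 and the monotonicity of $r$. The statement about the test follows from Markov's inequality. ∎

*Proof of Corollary 1.* For fixed $\gamma$, the inequality $\psi\le\sqrt{L/m}$ shows that $r(\gamma)$ has the stated order. Let $\hat c_0$ be the mean of $W$ in the first group. Then $|c_0|\lesssim1$ and $\mathrm E|\hat c_0-c_0|\lesssim m^{-1/2}$. By Theorem 3, the estimator $\hat c_0/\max(\tilde G,\gamma)$ attains the rate.

Conversely, take $c_0=1$ in (2). Clip any estimator of $1/G_0$ to $[1,1/\gamma]$ and take its reciprocal. This estimates $G_0$ with no larger error, so Theorem 1(a) applies. ∎

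## D. Proof of Theorem 4

The hypothesis implies $N\ge4G$, so $\alpha\le1/2$. Hidden constants in this proof do not depend on $C_1$ or $C_2$.

The event $\{t\le\tau\}$ is determined before step $t$, and $\|S_{t-1}\|\le D$ on it. Given the past and $g_t=g$, the score $y_t$ then has third absolute moment $\lesssim D^3$. Its mean is $\mu_{tg}=\beta_g^TS_{t-1}\in[-D,D]$. The corresponding mean $\bar\mu_{tg}$ of $\bar y_t$ satisfies
$$|\bar\mu_{tg}-\mu_{tg}|\lesssim\frac{D^3}{(D/\sqrt\alpha)^2}=\alpha D. \tag{13}$$
Given the past, $\hat y_t$ has mean $\bar\mu_t$.

**Step 1: the mean of $T$ when $G_0=0$.** Define
$$\Psi(R)=\min_{\nu>-\min_gR_g}\Big\{\nu+\sum_g\frac1{\eta^2(\nu+R_g)}\Big\}.$$
Then $\Psi(0)=2\sqrt G/\eta=4H$ and $\Psi(R)\ge-\min_gR_g$. At $R_{t-1}$ the minimizer is $\nu_t$.

Put $x_g=\nu_t+R_{t-1,g}=1/(\eta\sqrt{w_{tg}})$. Since $p_{tg}\ge w_{tg}/2+\alpha/G\ge\sqrt{w_{tg}\alpha/G}$,
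$$|\hat y_{tg}|\le\frac{D\sqrt G}{\alpha\sqrt{w_{tg}}}=\frac{x_g}2 .$$
For $|y|\le x/2$ we have $(x+y)^{-1}\le x^{-1}-yx^{-2}+2y^2x^{-3}$. Using $\nu_t$ in the minimum that defines $\Psi(R_t)$, we obtain
$$\Psi(R_t)\le\Psi(R_{t-1})-w_t^T\hat y_t+2\eta\sum_gw_{tg}^{3/2}\hat y_{tg}^2 .$$
Since $p_{tg}\ge w_{tg}/2$, the conditional mean of the last sum is $\lesssim D^2\sum_g\sqrt{w_{tg}}\le D^2\sqrt G$. Sum over $t\le\tau$ and use $\Psi(R_\tau)\ge-w^{*T}R_\tau$. This gives
$$\mathrm E\sum_{t\le\tau}(w_t-w^*)^T\bar\mu_t\lesssim H+\eta ND^2\sqrt G\lesssim H .$$

By (13), replacing $\bar\mu_t$ by $\mu_t$ and $w_t$ by $p_t$ changes the left side by at most a constant times $\alpha DN=H$. If $G_0=0$, then $w^{*T}\mu_t=S_{t-1}^TBw^*=0$. Therefore
$$\mathrm ET=\mathrm E\sum_{t\le\tau}p_t^T\mu_t\le C_3H\qquad\text{when }G_0=0, \tag{14}$$
where $C_3$ depends only on $K$.

**Step 2: an approximation valid for every $B$.** Let $P$ project onto the column space of $B$, which has dimension at most $G$. Expanding the square gives
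$$2T=\|PS_\tau\|^2-\sum_{t\le\tau}\|PV^{(t)}\|^2+2\sum_{t\le\tau}S_{t-1}^T(I-P)V^{(t)} .$$
The first sum has expectation $\lesssim GN\le H$. The second is a stopped martingale, because $(I-P)\beta_g=0$ for all $g$. Its second moment is $\lesssim ND^2\le H^2$. Hence
$$\mathrm E\big|2T-\|PS_\tau\|^2\big|\lesssim H. \tag{15}$$

**Step 3: size.** Let $G_0=0$. From $\|S_\tau\|^2=2T+\sum_{t\le\tau}\|V^{(t)}\|^2$ and (14),
$$\mathrm E\|S_\tau\|^2\lesssim H+sN\lesssim D^2/C_1 .$$
Choose $C_1$ so large that $\Pr(\|S_\tau\|>D)\le1/8$. Equations (14) and (15) give $\mathrm E\|PS_\tau\|^2\lesssim H$, and then $\mathrm E|T|\lesssim H$. Choose $C_2$ so large that $\Pr(T>C_2H)\le1/8$. The test then rejects with probability at most $1/4$.

**Step 4: power.** Let $G_0\ge\rho$. The unit vector $\beta^M$ lies in the range of $P$, and $\beta_g^T\beta^M\ge\rho$ for all $g$. Hence
$$\|PS_\tau\|\ge\rho\tau+U,\qquad U=\sum_{t\le\tau}(V^{(t)}-\beta_{g_t})^T\beta^M,$$
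where $U$ is a stopped martingale with $\mathrm EU^2\lesssim N$. By Markov's inequality and (15), there is a constant $C_4$ such that, with probability at least $3/4$,
$$|U|\le C_4\sqrt N\qquad\text{and}\qquad2T\ge\|PS_\tau\|^2-C_4H .$$

On this event, either $\|S_\tau\|>D$ and the test rejects, or $\tau=N$. In the latter case, recall that $\rho^2N\ge C(G+\sqrt{sG})$ and $H\le C_1N(G+\sqrt{sG})$. For $C$ large enough, we have $C_4\sqrt N\le\rho N/2$ and
$$2T\ge\rho^2N^2/4-C_4H>2C_2H .$$
The test rejects in this case too. ∎
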